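# WEAKER KANTOROVICH-TYPE CONDITIONS FOR NEWTON'S METHOD, ASYMPTOTICALLY SHARP UNDER THE 3.2 INTERSECTION PROPERTY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\ell$ and $\ell_0<\ell$ be the Lipschitz and center-Lipschitz constants in the Newton–Kantorovich setting, let $\eta$ bound the first Newton step, and put $\varepsilon=\ell/\ell_0-1$. A solution exists if $2\ell_0\eta\le1$, but the convergence conditions of Argyros and of Argyros and Hilout need a margin $1-2\ell_0\eta$ of order $\varepsilon$. We prove that for small $\varepsilon$ the margin $\varepsilon^p$ suffices in every Banach space, where $p>1$ is an absolute constant. For spaces with the 3.2 intersection property, such as the real spaces $C(K)$ and $L^1$, we give a condition which is weaker than theirs for every $\varepsilon>0$, with error bounds at least as fine. As $\varepsilon\to0$ it needs only a margin of order $\varepsilon^{(\ln2)/2}4^{-\pi/\sqrt\varepsilon}$. For this class of spaces that margin is optimal up to a constant factor.

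2020 *Mathematics Subject Classification*: 65J15, 65H10, 47J25, 46B20.

*Key words and phrases*: Newton's method, semilocal convergence, center-Lipschitz condition, majorizing sequence, intersection property of balls.

## 1. Introduction

Let $X$ and $Y$ be Banach spaces, let $D\subseteq X$ be open, and let $F\colon D\to Y$ be Fréchet differentiable. We ask when a solution $x^*$ of

$$F(x)=0\tag{1}$$

can be found by Newton's method

$$x_{n+1}=x_n-F'(x_n)^{-1}F(x_n)\qquad(n\ge0).\tag{2}$$

Open and closed balls are written $U(x,r)$ and $\overline U(x,r)$. Throughout, $F'(x_0)^{-1}\in L(Y,X)$, and there are constants $\eta>0$ and $\ell>\ell_0>0$ such that for all $x,y\in D$,

$$\|F'(x_0)^{-1}(F'(x)-F'(y))\|\le\ell\|x-y\|,\tag{3}$$

$$\|F'(x_0)^{-1}(F'(x)-F'(x_0))\|\le\ell_0\|x-x_0\|,\tag{4}$$

$$\|F'(x_0)^{-1}F(x_0)\|\le\eta,\qquad \overline U(x_0,1/\ell_0)\subseteq D.\tag{5}$$

Put $h=\ell_0\eta$, $\kappa=\ell/\ell_0$ and $\varepsilon=\kappa-1$.

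It is classical that (1) is solvable if $2h\le1$, and a scalar quadratic shows that this bound cannot be raised. Kantorovich's condition for the convergence of (2) is $2\kappa h\le1$ [8]. Argyros [1, Theorem 1] proved convergence whenever a majorizing sequence built from both constants stays below $1/\ell_0$. This amounts to

$$h\le\theta^*:=\frac4{4+\kappa+\sqrt{\kappa^2+8\kappa}}\tag{6}$$

(see Remark 1). Argyros and Hilout [3] weakened (6) to

$$h\le h_{AH}:=\frac4{4+\sqrt\kappa+\sqrt{\kappa+8}}.\tag{7}$$

Later work, such as [2], computes $\ell$ on smaller sets. There are also conditions which do not involve $\ell$ [4], [6], for instance $h\le3-2\sqrt2$ in [4]; this is weaker than (7) only if $\kappa>89$. For smaller $\kappa$, (7) is the weakest published condition on $h$ and $\kappa$ that we know. Since $1-2h_{AH}=\varepsilon/12+O(\varepsilon^2)$, it leaves a gap of first order between solvability and convergence.

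Here we show that the true gap is smaller. In arbitrary Banach spaces, (7) can be weakened for every $\kappa>1$, and for small $\varepsilon$ the condition $2h\le1-\varepsilon^p$ suffices, with an absolute constant $p>1$ (Theorem 3).

Much more holds if $X$ has the *3.2 intersection property*, that is, if any three closed balls which meet pairwise have a common point [7], [9], [10]. The real spaces $C(K)$, $L^\infty$ and $L^1$ have it, and so does $\mathbb R^n$ with the maximum norm or the sum norm. For such $X$, Theorem 1 gives a new convergence condition, whose simplest special case is

$$2h<1-\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^2.\tag{8}$$

This is already weaker than (7) for every $\kappa>1$. As $\varepsilon\to0$, the full condition only asks that $1-2h$ exceed a constant multiple of

$$\Gamma(\varepsilon)=\varepsilon^{(\ln2)/2}\,4^{-\pi/\sqrt\varepsilon}.\tag{9}$$

Below a smaller multiple of $\Gamma(\varepsilon)$, method (2) can break down in a finite-dimensional space with the sum norm (Theorem 2).

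The proofs use the sets on which both the distance from $x_0$ and the residual obey Kantorovich's scalar bounds. Ferreira and Svaiter [5] base Kantorovich's theorem on the invariance of such sets. When they are defined with $\ell_0$, the iterates need not stay in them. We construct auxiliary points which do stay in them, or nearly so, and which the iterates follow closely.

## 2. Semilocal convergence analysis under the 3.2 intersection property

For $0<h\le1/2$ put

$$c=\varepsilon/2,\qquad f(t)=h-t+t^2/2,\qquad\nu=\sqrt{1-2h},\qquad t^*=1-\nu .$$

We define a scalar iteration, starting from $t_1=s_1=h$ and $b_1=0$. As long as $r_n:=t_n+b_n<1$, let $s_{n+1}$ be the positive root $s$ of

$$s(1-t_n+q)=f(t_n),\qquad q=c(b_n+s/2),\tag{10}$$

and set

$$t_{n+1}=t_n+s_{n+1},\qquad b_{n+1}=\frac{f(t_n)+\kappa b_n^2/2}{1-r_n}-s_{n+1}.\tag{11}$$

When one step is considered we write $t,b,r$ for $t_n,b_n,r_n$, and $s,t',b',r'$ for $s_{n+1},t_{n+1},b_{n+1},r_{n+1}$. Since $s\le f(t)/(1-t)<t^*-t$, all $t_n$ are less than $t^*$. From (10) and (11),

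$$f(t')=(q+s/2)s,\qquad(1-r)b'=(b+q)s+\kappa b^2/2,\tag{12}$$

so $b_n\ge0$. Our convergence condition is

$$h<1/2,\qquad r_n<1\ \text{ for all }n\ge1,\qquad b_n\to0.\tag{13}$$

When it holds, it can be verified in finitely many steps.

**LEMMA 1.** *Let $h<1/2$. Condition* (13) *holds if and only if the iteration reaches an index $n$ with*

$$y_n:=(\kappa+2)b_n+\varepsilon(t^*-t_n)<2\nu.\tag{14}$$

*In that case $t_n\to t^*$. For $n=1$, inequality* (14) *is equivalent to* (8).

*Proof.* Suppose $y=y_n<2\nu$. Put $d=t^*-t>s$ and $u=1-r=\nu+d-b$. Then

$$u=\kappa b/2+(1+c)d+(\nu-y/2),$$

so $(1+c)s<u\le1$, and the next step is defined. By (12),

$$u(b'-b)=(1+c)bs+cs^2/2+b(\kappa b/2-u)\le cs^2/2-b(\nu-y/2).$$

Since $(\kappa+2)s\le4u$, we get

$$y_{n+1}-y_n=(\kappa+2)(b'-b)-2cs\le-b_n(2\nu-y_n).$$

Hence (14) persists, $y_n$ does not increase from that index on, and $\sum b_n<\infty$. This gives (13).

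Conversely, under (13) we have $s_n\to0$, so $f(t_n)\to0$ by (10). Thus $t_n\to t^*$ and $y_n\to0$.

Finally, $y_1=\varepsilon(1-\nu)^2/2$. So $y_1<2\nu$ means $\kappa(1-\nu)^2<(1+\nu)^2$, which is (8). ∎

**REMARK 1.** (a) After multiplication by $\ell_0$, the majorizing sequence of [3] is $\bar t_1=h$, $\bar t_{n+1}=\bar t_n+\bar\sigma_n$, where

$$\bar\sigma_1=\frac{h^2}{2(1-h)},\qquad\bar\sigma_{n+1}=\frac{\kappa\bar\sigma_n^2}{2(1-\bar t_{n+1})}.\tag{15}$$

The sequence of [1] has an extra factor $\kappa$ in $\bar\sigma_1$, so its steps are larger. In both cases $\theta_n=\bar\sigma_n/(1-\bar t_n)$ satisfies

$$\theta_{n+1}=\frac{\kappa\theta_n^2}{2(1-\theta_n)^2}.\tag{16}$$

The ratio $\theta_{n+1}/\theta_n$ increases with $\theta_n\in(0,1)$ and equals $1$ at $\theta^*$. So all $\bar t_n$ are less than $1$ exactly when $\theta_1\le\theta^*$. This is (6) for [1] and (7) for [3].

Condition (8) reads $h<4/(4+2\sqrt\kappa+2/\sqrt\kappa)$, and $\sqrt\kappa+2/\sqrt\kappa<\sqrt{\kappa+8}$ for $\kappa>1$. Therefore

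$$(6)\Rightarrow(7)\Rightarrow(8)\Rightarrow(13),$$

and for no $\kappa>1$ can either of the first two implications be reversed.

(b) Put $\sigma_n=b_n+s_{n+1}+b_{n+1}$. Then $\sigma_1=\bar\sigma_1$ and $r_{n+1}\le r_n+\sigma_n$. Adding the identities (12) gives $f(t')+(1-r)b'=\kappa(b+s)^2/2$. As $r-r'\le b$,

$$(1-r')\sigma_{n+1}=\kappa(b+s)^2/2+(r-r')b'+\kappa b'^2/2\le\kappa\sigma_n^2/2.$$

Under (7), induction and summation now give

$$r_n\le\bar t_n,\qquad\sigma_n\le\bar\sigma_n,\qquad b_n+t^*-t_n\le\lim_k\bar t_k-\bar t_n .$$

So the a priori bounds of Theorem 1 below are at least as fine as those given by the sequences in (a).

Next we determine the strength of (13) for small $\varepsilon$. For the examples we also need the *reduced iteration*, in which $q=cs/2$ in (10). It too satisfies (12).

**LEMMA 2.** *There are absolute constants $\varepsilon_0,C_1,C_2>0$ such that the following holds for $0<\varepsilon\le\varepsilon_0$ and $0<h\le1/2$.*

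(a) *If $1-2h\ge C_2\Gamma(\varepsilon)$, then* (13) *holds.*

(b) *If $1-2h\le C_1\Gamma(\varepsilon)$, then the reduced iteration stops at an index $N\ge3$ with $r_N\ge1$, and*

$$cb_j\le s_j,\quad2cs_j\le h\quad(2\le j<N),\qquad\sum_{j=2}^{N-1}\Big(\frac{1+c}2s_j^2+s_jb_j\Big)\le\frac{h^2}4.\tag{17}$$

*Proof.* All implied constants are absolute, and $\varepsilon$ is small. Put

$$v_n=1-t_n,\qquad\beta_n=b_n/v_n,\qquad\omega_n=\nu/v_n,\qquad\gamma_n=s_{n+1}/v_n .$$

Then $v_{n+1}=(1-\gamma_n)v_n$, and $r_n<1$ means $\beta_n<1$. Let $\vartheta=1$ for iteration (10), and $\vartheta=0$ for the reduced one. By (10) and (12), $\beta_{n+1}=\Psi(\beta_n,\omega_n^2,\varepsilon)$, where

$$\gamma\Big(1+c\vartheta\beta+\frac{c\gamma}2\Big)=\frac{1-\omega^2}2,\qquad\Psi=\frac{(\beta+c\vartheta\beta+c\gamma/2)\gamma+\kappa\beta^2/2}{(1-\beta)(1-\gamma)}.\tag{18}$$

For $0\le\beta<1$, both $\gamma$ and $\Psi$ are smooth in $(\beta,\omega^2,\varepsilon)$, and

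$$0\le\tfrac12-\gamma=O(\varepsilon+\omega^2),\qquad\Psi(\beta,0,0)=\frac{\beta(1+\beta)}{1-\beta},\qquad\Psi(0,0,\varepsilon)=\frac\varepsilon8+O(\varepsilon^2).\tag{19}$$

*Step 1: the case $\nu=0$.* Denote the sequence $\beta_n$ in this case by $\bar\beta_n$. We count its steps by comparison with an integral, as is usual near a tangent bifurcation [11].

Put $P=P(\beta)=\varepsilon/8+2\beta^2$, and note that $\varepsilon\beta/P\le\sqrt\varepsilon$. For $0\le\beta\le1/8$, (19) shows that $\Delta=\Psi(\beta,0,\varepsilon)-\beta$ satisfies

$$\Delta=\frac\varepsilon8+\frac{2\beta^2}{1-\beta}+O(\varepsilon\beta+\varepsilon^2)=P\,[1+\beta+O(P+\varepsilon\beta/P)].$$

The first expression gives $P/2\le\Delta\le6P/5$. Hence there is a first index $m$ with $\bar\beta_m>1/8$, and $\bar\beta_m<1/6$. Since $\Delta\ge\beta^2$, we also have

$$\bar\beta_n\le(m-n)^{-1/2}\qquad(n<m).\tag{20}$$

Let

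$$\Theta(\beta)=\int_0^\beta\frac{1+\xi}{P(\xi)}\,d\xi=\frac2{\sqrt\varepsilon}\arctan\frac{4\beta}{\sqrt\varepsilon}+\frac14\ln\Big(1+\frac{16\beta^2}\varepsilon\Big).$$

We have $\Theta''=-4\beta/P^2+O(1/P)$ and $\Theta'''=O(1/P^2)$. Taylor's formula gives

$$\Theta(\beta+\Delta)-\Theta(\beta)=(1+\beta)^2-2\beta+O(P+\varepsilon\beta/P)=1+O(P+\varepsilon\beta/P).$$

These errors have a bounded sum over $n<m$. Indeed, $P_n=P(\bar\beta_n)$ satisfies $P_n\le2(\bar\beta_{n+1}-\bar\beta_n)$. Also $2\bar\beta_nP_n\le P_{n+1}-P_n\le P_n$, whence $\varepsilon\bar\beta_n/P_n\le\varepsilon/P_n-\varepsilon/P_{n+1}$, and $\varepsilon/P_1=8$. Consequently,

$$m=\Theta(\bar\beta_m)+O(1)=\frac\pi{\sqrt\varepsilon}+\frac14\ln\frac1\varepsilon+O(1).$$

Thus $4^{-m}/\Gamma(\varepsilon)$ lies between two positive constants. Since $1-2h=\nu^2$, it suffices to prove (a) when $2^m\nu$ is large, and (b) when it is small.

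*Step 2: general $\nu$.* By (19), we always have $\omega_{n+1}\le2\omega_n$ and $\omega_n\le2^n\nu$. We claim that there are absolute constants $C\ge1$ and $\omega_*\in(0,1/(16C)]$ such that, if $n\le m$ and $\omega_k\le\omega_*$ for all $k<n$, then

$$|\beta_n-\bar\beta_n|\le C\omega_n^2,\qquad\omega_n\ge2^n\nu/C.\tag{21}$$

For $\beta\le1/7$ we have $|\partial_\beta\Psi(\beta,0,\varepsilon)|\le2$ and $|\Psi(\beta,\omega^2,\varepsilon)-\Psi(\beta,0,\varepsilon)|\le C\omega^2$. Choose $\omega_*$ so small that $1/8+C\omega_*^2\le1/7$ and $\omega_{k+1}^2\ge3\omega_k^2$ whenever $\omega_k\le\omega_*$. The first inequality of (21) then follows by induction, which also shows that the terms concerned are defined. The second holds, with $C$ large enough, because $2(1-\gamma_k)=1+O(\varepsilon+\omega_k^2)$, while $m\varepsilon$ and $\sum_{k<n}\omega_k^2$ are bounded.

*Step 3: proof of* (a). Fix an integer $j$ with $4j^{-1/2}\le\omega_*/2$, and let $\nu\ge C2^{j-m}$. By (21) there is a first index $n$ with $\omega_n>\omega_*$, and $n\le m-j$. Either $n=1$ and $\beta_n=0$, or $\omega_n\le2\omega_*$. In both cases (20) and (21) give, for $\varepsilon<\omega_*/2$,

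$$y_n/v_n\le4\beta_n+\varepsilon\le4j^{-1/2}+16C\omega_*^2+\varepsilon<2\omega_n .$$

This is (14), and Lemma 1 applies.

*Step 4: proof of* (b). If $2^m\nu$ is small enough, then $\beta_m\ge1/9$ by (21). Moreover, by (19), $\gamma_n\ge0.49$ for all $n\le m+13$ for which $\gamma_n$ is defined. For $1/9\le\beta<1$ and $0.49\le\gamma\le1/2$, (18) gives

$$\Psi\ge\frac\gamma{1-\gamma}\cdot\frac{\beta(1+\beta)}{1-\beta}\ge1.2\,\beta .$$

As $1.2^{13}>9$, the iteration stops at some $N$ with $m\le N\le m+13$.

For $2\le j<N$ we have $b_j<v_j\le\frac{51}{49}s_j$ and $s_j\le0.51^{j-1}$. Since $\nu\to0$ and $h\to1/2$ as $\varepsilon\to0$, the first two inequalities of (17) follow. For fixed $j$ we have $s_j\to2^{-j}$ and $b_j\to0$ as $(\varepsilon,\nu)\to0$. By dominated convergence the sum in (17) tends to $1/24$, whereas $h^2/4\to1/16$. ∎

We now turn to operators. Put

$$G(x)=\ell_0F'(x_0)^{-1}F(x_0+x/\ell_0),\qquad T(x)=x-G(x).$$

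The Newton iterates of $G$ from $0$ are $\ell_0(x_n-x_0)$. In Lemma 3 and in the proofs we work with $G$ and call these iterates $x_n$ again. Conditions (3)–(5) become

$$\|T(0)\|\le h,\qquad\|T'(x)\|\le\|x\|,\qquad\|T'(x)-T'(y)\|\le\kappa\|x-y\|.\tag{22}$$

Integration along segments and the Banach lemma give, for $x,y,z\in\overline U(0,1)$,

$$\|T(y)-T(z)\|\le\tfrac12(\|y\|+\|z\|)\|y-z\|,\tag{23}$$

$$\|G(y)-G(z)-G'(x)(y-z)\|\le\kappa\big(\|z-x\|+\tfrac12\|y-z\|\big)\|y-z\|,\tag{24}$$

$$\|G'(x)^{-1}\|\le1/(1-\|x\|)\qquad(\|x\|<1).\tag{25}$$

In particular $\|T(z)\|\le h+\|z\|^2/2$, and $x_1=T(0)$ satisfies $\|x_1\|\le h$ and $\|G(x_1)\|\le h^2/2=f(h)$.

The next lemma holds in every Banach space. It consists of standard arguments for Newton's method and its modified form (cf. [8]).

**LEMMA 3.** *Let $h\le1/2$.*

(a) *If $\|z\|\le t<t'\le t^*$ and $\|G(z)\|\le\mu f(t)$, then there is $z'$ with*
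$$\|z'\|\le t',\qquad\|G(z')\|\le\mu f(t'),\qquad\|z'-z\|\le\mu(t'-t).$$

(b) *If $h<1/2$, then $G$ has a zero $x^*$ with $\|x^*\|\le t^*$. It is the only zero in $\overline U(0,1)$, and in any ball $U(0,R)$ with $R\le1+\nu$ contained in the domain.*

(c) *If $h<1/2$ and $\|x_n\|<1$, then*
$$\|x_{n+1}-x^*\|\le\frac{\kappa\|x_n-x^*\|^2}{2(1-\|x_n\|)}.$$
*If moreover $\|x_n-x^*\|<2\nu/(\kappa+2)$, then the later iterates are well defined and converge to $x^*$.*

*Proof.* (a) Suppose first that $t'=t+\theta f(t)$ with $0<\theta\le1$, and take $z'=(1-\theta)z+\theta T(z)$. Then $\|z'\|\le t'$ and $\|z'-z\|\le\mu(t'-t)$. By (23),

$$\|G(z')\|\le\mu f(t)\,[1-\theta+\theta(t+t')/2]=\mu f(t').$$

The iterates of $t\mapsto t+f(t)$ increase to $t^*$. So finitely many such steps reach any $t'<t^*$, and a passage to the limit gives $t'=t^*$.

(b) For existence apply (a) with $z=0$, $t=0$, $\mu=1$, $t'=t^*$. A zero $y$ in one of the stated balls satisfies $\|y\|\le h+\|y\|^2/2$, hence $\|y\|\le t^*$. By (23), $T$ is a contraction on $\overline U(0,t^*)$.

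(c) Apply (24) with $y=x^*$ and $z=x=x_n$, and then (25). The last assertion follows from $1-\|x_n\|\ge\nu-\|x_n-x^*\|$. ∎

We can now prove the main result of this section.

**THEOREM 1.** *Let $X$ have the* 3.2 *intersection property, and assume* (3)–(5) *and* (13). *The last condition holds in particular under* (8). *Then the sequence* (2) *is well defined and converges to a solution $x^*\in\overline U(x_0,t^*/\ell_0)$ of* (1). *For all $n\ge1$,*

$$\ell_0\|x_n-x_0\|\le r_n,\qquad\ell_0\|x_{n+1}-x_n\|\le b_n+s_{n+1}+b_{n+1},$$

$$\ell_0\|x_n-x^*\|\le b_n+t^*-t_n,\qquad\|x_{n+1}-x^*\|\le\frac{\ell\|x_n-x^*\|^2}{2(1-r_n)}.$$

*The solution is unique in $\overline U(x_0,1/\ell_0)$, and in every ball $U(x_0,R)\subseteq D$ with $\ell_0R\le1+\nu$.*

*Proof.* Starting from $z_1=x_1$, we construct points $z_n$ with

$$\|z_n\|\le t_n,\qquad\|G(z_n)\|\le f(t_n),\qquad\|x_n-z_n\|\le b_n\tag{26}$$

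and $\|z_{n+1}-z_n\|\le s_{n+1}$. We have seen that (26) holds for $n=1$. Assume it for $n$, and write $x=x_n$, $z=z_n$. Then $\|x\|\le r<1$, so $x_{n+1}$ is defined.

Put $\Lambda(y)=T(z)+T'(x)(y-z)$. We shall move a point $y$ away from $z$, towards $T(y)$ and $\Lambda(y)$ at the same time. For $0\le\sigma\le s$ let

$$A(\sigma)=f(t+\sigma),\qquad B(\sigma)=f(t)-(1-r)\sigma,$$

$$M(\sigma)=f(t)-\sigma(1-t+cb+c\sigma/2).$$

By (10), $M>0$ on $[0,s)$. Moreover,

$$A-M=cb\sigma+(1+c)\sigma^2/2,\qquad B-M=(1+c)b\sigma+c\sigma^2/2.\tag{27}$$

These two numbers are nonnegative, and their sum is $\kappa(b+\sigma/2)\sigma$.

Call a pair $(y,\sigma)$ *admissible* if

$$\|y-z\|\le\sigma,\qquad\|T(y)-y\|\le A(\sigma),\qquad\|\Lambda(y)-y\|\le B(\sigma).$$

By (26), $(z,0)$ is admissible. Let $(y,\sigma)$ be admissible, put $\theta=\min\{M(\sigma),s-\sigma\}$, and consider the balls

$$\overline U(y,\theta),\qquad\overline U(T(y),A(\sigma)-\theta),\qquad\overline U(\Lambda(y),B(\sigma)-\theta).$$

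The first meets the other two by admissibility. The last two meet by (27), since (24) gives $\|T(y)-\Lambda(y)\|\le\kappa(b+\sigma/2)\sigma$. So all three contain a point $y^+$. By (23) and $\|T'(x)\|\le r$,

$$\|T(y^+)-y^+\|\le(t+\sigma+\theta/2)\theta+A(\sigma)-\theta=A(\sigma+\theta),$$

$$\|\Lambda(y^+)-y^+\|\le r\theta+B(\sigma)-\theta=B(\sigma+\theta).$$

Hence $(y^+,\sigma+\theta)$ is admissible.

Repeat this step, starting from $(z,0)$. The values of $\sigma$ converge to $s$, because $M$ is continuous and positive on $[0,s)$. The points $y$ form a Cauchy sequence, because the numbers $\theta$ have sum $s$. If $z_{n+1}$ is their limit, then $(z_{n+1},s)$ is admissible. This gives $\|z_{n+1}-z_n\|\le s$ and the first two inequalities of (26) for $n+1$.

For the third we use the identity

$$G'(x)(x_{n+1}-z_{n+1})=[\Lambda(z_{n+1})-z_{n+1}]+[G(z)-G(x)-G'(x)(z-x)].$$

By (24), (25) and (11) it gives

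$$\|x_{n+1}-z_{n+1}\|\le\frac{B(s)+\kappa b^2/2}{1-r}=b_{n+1},$$

and the induction is finished.

By Lemma 1, $t_n\to t^*$. So $z_n$ converges to a zero $x^*$ of $G$, with $\|z_n-x^*\|\le t^*-t_n$. Since $b_n\to0$, also $x_n\to x^*$. The first three bounds follow from (26). The fourth bound and uniqueness follow from Lemma 3. ∎

**REMARK 2.** (a) The proof uses (3) only on $U(x_1,1/\ell_0-\eta)$. So any Lipschitz constant $\ell>\ell_0$ valid on this ball may be used, in the spirit of [2].

(b) The intersection property is easily checked in the spaces named in Section 1. Let the balls $\overline U(u_i,\rho_i)$, $i=1,2,3$, meet pairwise. In $C(K)$ or $L^\infty$, the function $\max_i(u_i-\rho_i)$ lies in all three. In $L^1$, the pointwise median $u$ of the $u_i$ satisfies $\|u_i-u\|+\|u-u_j\|=\|u_i-u_j\|$ for $i\ne j$. So $u$ misses at most one ball, and moving $u$ straight towards its center until it enters that ball gives a common point.

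The next result shows that, for small $\varepsilon$, Theorem 1 leaves only a constant factor in $1-2h$ to be gained.

**THEOREM 2.** *Let $0<\varepsilon\le\varepsilon_0$ and $h>0$, with $\varepsilon_0,C_1,C_2$ as in Lemma* 2.

(a) *If $1-2h\ge C_2\Gamma(\varepsilon)$, then the conclusions of Theorem* 1 *hold for every $F$ satisfying* (3)–(5) *on a space with the* 3.2 *intersection property.*

(b) *If $0\le1-2h\le C_1\Gamma(\varepsilon)$, then there are $N$ and $F\colon\mathbb R^{N+1}\to\mathbb R^{N+1}$, satisfying* (3)–(5) *in the sum norm with $\ell_0=1$, $\ell=\kappa$, $\eta=h$, such that $F(x_N)\ne0$ and $F'(x_N)$ is singular.*

*Proof.* Part (a) follows from Lemma 2(a). For (b), let $s_j,t_j,b_j,r_j$ and $N$ belong to the reduced iteration, as in Lemma 2(b). Define piecewise quadratic $C^1$ functions on $\mathbb R$, each vanishing at $0$ together with its derivative, as follows:

- $\chi''=4/h^2$ on $(0,h/2)$, $\chi''=-4/h^2$ on $(h/2,h)$, and $\chi''=0$ elsewhere;
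- for $2\le j<N$, $\varphi_j''=-\kappa$ on $(s_j,s_j+b_j)$, and $\varphi_j''=1$ elsewhere;
- for $2\le j<N$, $\psi_j''=c$ on $(0,s_j)$, $\psi_j''=-1$ on $(s_j+b_j,s_j+b_j+cs_j)$, and $\psi_j''=0$ elsewhere;
- $\varphi_1(\xi)=\varphi_N(\xi)=\xi^2/2$ and $\psi_1=\psi_N=0$.

Then $0\le\chi\le1=\chi(h)$, $0\le\chi'\le2/h$ and $0\le\psi_j'\le cs_j$. The three inequalities of (17) give, respectively,

$$|\varphi_j'(\xi)|\le|\xi|,\qquad0\le\chi'(\xi)\psi_j'(\xi')\le1,\qquad\sum_j\sup\psi_j\le ch^2/4.\tag{28}$$

Let $e_j$ be the unit vectors. Put $\mu_j=1$ for $j\le N$, and $\mu_{N+1}=1/r_N\le1$. For $x=(\xi_1,\dots,\xi_{N+1})$ define

$$\begin{aligned}T(x)={}&he_1+\sum_{j=2}^{N+1}\mu_j(\xi_1+\dots+\xi_{j-1})\xi_je_j+\sum_{j=1}^N\varphi_j(\xi_j)e_{j+1}\\&+\chi(\xi_1)\sum_{j=2}^{N-1}\psi_j(\xi_j)(e_{j+1}-e_j).\end{aligned}$$

Take $F(x)=x-T(x)$ and $x_0=0$. Then $F'(0)=I$ and $\|T(0)\|=h$. To check the rest of (22), recall that $\|T'(x)\|=\max_j\|\partial_jT(x)\|$.

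*The center-Lipschitz condition.* For $2\le j<N$,

$$\partial_jT=[\xi_1e_j+\chi\psi_j'(e_{j+1}-e_j)]+\sum_{1<i<j}\xi_ie_j+\varphi_j'e_{j+1}+\sum_{i>j}\mu_i\xi_ie_i .$$

Integrating the middle inequality of (28) gives $0\le\chi(\xi_1)\psi_j'(\xi_j)\le\max\{\xi_1,0\}$. So the bracket has norm $|\xi_1|$, and $\|\partial_jT\|\le\|x\|$. Next,

$$\partial_1T=\xi_1e_2+\sum_{j=2}^{N-1}[\xi_je_j+\chi'\psi_j(e_{j+1}-e_j)]+\sum_{j\ge N}\mu_j\xi_je_j ,$$

and in the same way the $j$th bracket has norm $|\xi_j|$. For $j=N$ and $j=N+1$ the bound $\|\partial_jT\|\le\|x\|$ is immediate.

*The Lipschitz condition.* Each $\partial_jT$ is continuous and piecewise smooth in each variable. Changing one coordinate at a time, we see that it suffices to show $\|\partial_i\partial_jT\|\le\kappa$. For $i\ne j$ this norm is at most $1$, by the two formulas above and (28). For $2\le j\le N$,

$$\partial_j^2T=\varphi_j''e_{j+1}+\chi\psi_j''(e_{j+1}-e_j).$$

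Its norm is $1+2c\chi\le\kappa$ where $\psi_j''=c$, it is $\kappa$ where $\varphi_j''=-\kappa$, and it is $1$ elsewhere. Finally, $\partial_{N+1}^2T=0$, and (28) gives

$$\|\partial_1^2T\|\le1+\frac8{h^2}\sum_j\sup\psi_j\le1+2c=\kappa .$$

*The iterates.* Put $z_n=s_1e_1+\dots+s_ne_n$. We show that $x_n=z_n+b_ne_n$ for $1\le n\le N$. This is true for $n=1$. Assume it for some $n<N$.

By (12) with $q=cs/2$, and by $f(h)=h^2/2$, we have $\varphi_j(s_j)+\psi_j(s_j)=f(t_j)$ for $j<N$. So for $2\le j\le n$ the $j$th coordinate of $T(z_n)$ is

$$t_{j-1}s_j+f(t_{j-1})-cs_j^2/2=s_j,$$

and $T(z_n)=z_n+f(t_n)e_{n+1}$. Between $z_n$ and $x_n$ we have $\partial_n^2T=-\kappa e_{n+1}$. Also $T'(x_n)e_{n+1}=r_ne_{n+1}$. Therefore the affine map $y\mapsto T(x_n)+T'(x_n)(y-x_n)$ sends $z_n+\xi e_{n+1}$ to

$$z_n+\big(f(t_n)+\kappa b_n^2/2+r_n\xi\big)e_{n+1}.$$

Since $\|x_n\|=r_n<1$, its unique fixed point is $x_{n+1}$. By (11) this point is given by $\xi=s_{n+1}+b_{n+1}$, as claimed.

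At the last point, $T'(x_N)e_{N+1}=\mu_{N+1}r_Ne_{N+1}=e_{N+1}$, so $F'(x_N)$ is singular. The last coordinate of $F(x_N)$ is $-(s_N+b_N)^2/2\ne0$. ∎

## 3. Semilocal convergence analysis in arbitrary Banach spaces

Without the intersection property the construction of the points (26) is not available. In part (b) below we use a chain of auxiliary points instead. It ends at the Newton iterate, and Lemma 3(a) is applied at its other end.

**THEOREM 3.** *Let $X$ be any Banach space, and assume* (3)–(5). *In each of the following cases the sequence* (2) *is well defined and converges quadratically to the unique solution of* (1) *in $\overline U(x_0,1/\ell_0)$:*

(a) *$h\le h_1(\kappa)$, where $h_1(\kappa)\in(h_{AH},1/2)$ depends only on $\kappa>1$;*

(b) *$\varepsilon\le\varepsilon_1$ and $2h\le1-\varepsilon^p$, where $\varepsilon_1>0$ and $p>1$ are absolute constants.*

*Proof.* By Lemma 3 it is enough to prove convergence to a zero in $\overline U(0,1)$.

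(a) Suppose that $\|x_n\|\le t<1$ and $\|x_{n+1}-x_n\|\le\theta(1-t)$ with $\theta<1$. By (24) and (25) the same holds for $n+1$, with $t$ replaced by $t+\theta(1-t)$ and $\theta$ by its image under (16). If $\theta\le\theta^*$ this continues forever, the steps are summable, and the limit is a zero. This is the argument of [1] and [3].

For $h$ near $h_{AH}$, the numbers (15) majorize the first steps. The identity $x_3=T(x_2)+T'(x_2)(x_3-x_2)$, together with $f(\bar t_2)=\bar\sigma_1^2/2$, gives the better bound

$$\|x_3\|\le h+\bar t_2^{\,2}/2+\bar t_2\bar\sigma_2=\bar t_3-c\bar\sigma_1^2 .$$

So at $n=3$ we may take

$$\theta=\frac{\kappa\bar\sigma_2^2}{2(1-\bar t_3+c\bar\sigma_1^2)^2}.$$

For $h=h_{AH}$ this is less than $\theta_3=\theta^*$. By continuity it is less than $\theta^*$ for some $h=h_1\in(h_{AH},1/2)$. Smaller values of $h$ are covered by increasing $\eta$.

(b) Let $\tau$ be a small absolute constant. Until the last paragraph of the proof, implied constants are absolute and independent of $\tau$. Put

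$$\alpha=3/2,\qquad\lambda=4-\tau/5,\qquad\rho_k=(2\tau)^{\alpha^{k-1}}\quad(k\ge1),$$

so that

$$\rho_k^2+\rho_{k+2}=O(\sqrt\tau)\,\rho_{k+1}.\tag{29}$$

Let $K\ge1$ be the least integer with $\rho_{K+1}\le\varepsilon$. At step $n$ we use the scale $\delta=2^{-n}$ and the numbers

$$E=\varepsilon\tau^{-2}\lambda^{n-1},\qquad\zeta=4\alpha^KE,\qquad\Delta_k=2\tau\alpha^{k-1}E\quad(k\ge1),$$

$$a_1=E,\qquad a_k=a_{k-1}+\Delta_k,\qquad d_k=0.6\,\Delta_k\quad(k\ge2).$$

Each of these numbers is multiplied by $\lambda$ when $n$ increases by one. For $1\le k\le K+1$,

$$\varepsilon\le\tau\Delta_k,\qquad a_k\le\Delta_k/(2\tau)\le\zeta/4.\tag{30}$$

*Claim.* As long as $\zeta\le\tau$, the iterate $x_n$ is defined, and there are points $z_1,\dots,z_{K+1}=x_n$ and numbers $u_1,\dots,u_{K+1}$ such that

$$\|z_k\|\le1-u_k\delta,\qquad1-\rho_{k+1}-\zeta\le u_k\le1\qquad(1\le k\le K+1),\tag{31}$$

$$\|G(z_k)\|\le P_k\delta^2,\qquad P_k:=u_k^2/2+a_k\qquad(1\le k\le K),\tag{32}$$

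$$L_k:=\|z_k-z_{k-1}\|/\delta\le\min\{\rho_k,\ g_k+d_k\}\qquad(2\le k\le K+1),\tag{33}$$

where $g_k=u_k-u_{k-1}$.

For $n=1$ take all $z_k=x_1$ and all $u_k=1$. Assume the claim for $n$, and let primes refer to step $n+1$.

*Extending the chain.* Lemma 3(a) may be used with $1/2$ in place of $h$. Apply it to $z_1$ with

$$t=1-u_1\delta,\qquad t'=1-(1-\tau)u_1\delta,\qquad\mu=1+2E/u_1^2\le2,$$

and call the resulting point $z_0$. Then (31) and (32) hold for $k=0$, and (33) holds for $k=1$, with

$$u_0=(1-\tau)u_1,\qquad a_0=(1-\tau)^2E,\qquad d_1=\Delta_1/u_1 .$$

All $u_k$ are $1+O(\tau)$, all $P_k$ are $1/2+O(\tau)$, and all $g_k$ and $d_k$ are $O(\tau)$. For $1\le k\le K$,

$$a_k-a_{k-1}=(1+O(\tau))\Delta_k,\qquad d_k\le(1+O(\tau))\Delta_k,\qquad d_{k+1}=0.9\,\Delta_k.\tag{34}$$

*The new chain.* Write $\Phi(z,w)=z-G'(w)^{-1}G(z)$. For $1\le k\le K$ put

$$z_k'=\Phi(z_{k-1},z_{k+1}),\qquad S_k=P_{k-1}/u_{k+1},$$

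$$u_k'=2(u_{k-1}-S_k)=u_{k+1}-\frac{(u_{k+1}-u_{k-1})^2+2a_{k-1}}{u_{k+1}}.$$

By (25), $\|z_k'-z_{k-1}\|\le S_k\delta$, so $\|z_k'\|\le1-u_k'\delta/2$. Since $|u_{k+1}-u_{k-1}|\le\rho_k+\zeta$, estimates (29)–(31) give

$$1\ge u_k'\ge1-\rho_{k+2}-4\rho_k^2-2\zeta-4\zeta^2\ge1-\rho_{k+1}-3\zeta.\tag{35}$$

This proves (31) at step $n+1$ for $k\le K$.

*The residuals.* By (24),

$$\|G(z_k')\|\le\kappa(L_k+L_{k+1}+S_k/2)S_k\delta^2 .$$

The definitions give $(g_k+g_{k+1}+S_k/2)S_k=u_k'^2/8+a_{k-1}$. Using (33), (34) and (30), we obtain

$$\begin{aligned}\delta^{-2}\|G(z_k')\|-u_k'^2/8&\le a_{k-1}+(d_k+d_{k+1})S_k+O(\varepsilon)\\&\le a_k-(0.05-O(\tau))\Delta_k\\&\le a_k-\Delta_k/40\le\lambda a_k/4 .\end{aligned}$$

This is (32) at step $n+1$.

*The distances.* For $1\le k<K$ put

$$Q(\xi_0,\xi_1,\xi_2)=\frac{(\xi_1+\xi_0/2)\xi_0}{u_{k+1}}+\frac{P_k\xi_2}{u_{k+1}u_{k+2}}.$$

Compare $z_k'$ and $z_{k+1}'$ with $\Phi(z_k,z_{k+1})$. For the first difference use (24) and (25). For the second use (22), (25) and the identity $V^{-1}-W^{-1}=V^{-1}(W-V)W^{-1}$. This gives

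$$L_{k+1}'\le2\kappa Q(L_k,L_{k+1},L_{k+2}).\tag{36}$$

By (29) and (33), $L_{k+1}'\le\rho_{k+1}$. On the other hand, the definition of $u_k'$ gives

$$g_{k+1}'=2Q(g_k,g_{k+1},g_{k+2})-2(a_k-a_{k-1})/u_{k+1}.$$

Insert $0\le L_j\le g_j+d_j$ into (36) and subtract this identity. By (30) and (34),

$$L_{k+1}'-g_{k+1}'\le2\Delta_k+d_{k+2}+O(\tau\Delta_k)=(3.35+O(\tau))\Delta_k\le0.9\lambda\Delta_k=\lambda d_{k+1}.$$

This is (33) at step $n+1$ for the indices $2,\dots,K$.

*The last point.* Put $z_{K+1}'=x_{n+1}=\Phi(z_{K+1},z_{K+1})$ and $u_{K+1}'=u_K'-\rho_{K+1}$. By (24), (25) and (29),

$$L_{K+1}'\le\kappa(L_K+L_{K+1})^2/u_{K+1}\le\rho_{K+1}.$$

Hence $\|x_{n+1}\|\le1-u_{K+1}'\delta/2$ and $L_{K+1}'-g_{K+1}'\le2\varepsilon\le\lambda d_{K+1}$. By (35), $u_{K+1}'\ge1-2\varepsilon-3\zeta\ge1-\lambda\zeta$. The claim is proved.

Now fix $\tau$. Then $\alpha^K=O(\ln(1/\varepsilon))$. So for small $\varepsilon$ there is a largest $n\ge1$ with $\zeta\le\tau$, and it satisfies $\lambda^{-n}=O(\varepsilon\ln(1/\varepsilon))$. Apply Lemma 3(a) to $z_1$ as above, but with $t'=1$. It gives a zero in $\overline U(0,1)$ within $2\delta$ of $z_1$. Since $h<1/2$, this zero is $x^*$. By (33),

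$$\|x_n-x^*\|\le\Big(2+\sum_{k\ge2}\rho_k\Big)\delta\le3\cdot2^{-n}.$$

Fix $p$ with $1<p<\ln4/\ln\lambda$. Then $2^{-n}=o(\varepsilon^{p/2})$, while $\nu\ge\varepsilon^{p/2}$ by assumption. So for small $\varepsilon$ we have $\|x_n-x^*\|<2\nu/(\kappa+2)$, and Lemma 3(c) applies. ∎

**REMARK 3.** The exponent $p$ given by this proof is close to $1$, and we do not know the true order of the gap for arbitrary Banach spaces. Theorem 2 determines it for the class of spaces with the 3.2 intersection property as a whole. Its examples use the sum norm, in a dimension which grows as $\varepsilon\to0$, so a particular space may admit a weaker condition.

An integral equation illustrates the gain for a moderate value of $\kappa$.

**EXAMPLE 1.** Let $X=Y=D=C[0,1]$ and $x_0=0$. Let $k$ be a continuous kernel with $\max_s\int_0^1|k(s,t)|\,dt=1$, and let $\|y\|=\eta$. Put

$$F(x)(s)=x(s)-y(s)-\int_0^1k(s,t)\varphi(x(t))\,dt,\qquad\varphi(u)=\int_0^uv\sin(\sqrt3\ln|v|)\,dv .$$

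Then $F'(0)=I$, and (3), (4) hold with $\ell=2$ and $\ell_0=1$. Constant functions show that neither constant can be lowered on any neighborhood of $0$. The conditions discussed above allow the following values of $\eta$.

| Condition | Bound on $\eta$ |
|---|---|
| Kantorovich [8] | $0.25$ |
| Argyros, (6) | $0.3819\ldots$ |
| Argyros–Hilout, (7) | $0.4663\ldots$ |
| (8) | $0.4852\ldots$ |

Now take $\eta=0.495$, so that $\nu=0.1$ and $t^*=0.9$. Iteration (10)–(11) gives, to four places,

| $n$ | $t_n$ | $b_n$ | $y_n$ |
|---|---|---|---|
| 1 | 0.4950 | 0 | 0.4050 |
| 2 | 0.7139 | 0.0237 | 0.2810 |
| 3 | 0.8242 | 0.0287 | 0.1906 |

Since $y_3<2\nu=0.2$, Lemma 1 and Theorem 1 show that Newton's method converges to a solution with $\|x^*\|\le0.9$.
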